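# Overlapping Schwarz Decomposition for Convex Quadratic Programs without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an overlapping Schwarz algorithm that converges globally and linearly for every solvable convex quadratic program (QP), on every graph, and with every positive overlap. Existing guarantees require a constraint qualification, a second-order condition, and a sufficiently large overlap. Here the objective may be linear, the constraints may be redundant, and the solution need not be unique. The algorithm adds a proximal term and a Robin term to each subproblem and corrects the assembled solution along the interfaces. Its convergence factor still decreases exponentially with the overlap, and the asymptotic exponent depends only on the nonzero singular values of the optimal bases of the full problem. The analysis rests on an exponential decay of sensitivity for the proximal map that is uniform as the regularization vanishes. We also sharpen the rate of the unmodified algorithm and give examples showing that the bounds have the right order.

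## I. Introduction

QPs whose variables and constraints are coupled along the edges of a graph occur in optimal control, multistage stochastic programming, and network operation. An overlapping Schwarz method enlarges each part of a node partition by $\omega$ layers, solves the resulting subproblems in parallel, and keeps each solution on its original part [2], [3].

For QPs with equality and inequality constraints, Shin, Anitescu, and Zavala [1, Theorem 2] bounded the convergence factor by
$$
R_V\,\frac{\overline\sigma}{\underline\sigma^2}\left(\frac{\kappa^2-1}{\kappa^2+1}\right)^{\lfloor\omega/2\rfloor},\qquad \kappa=\overline\sigma/\underline\sigma. \tag{1}
$$
Their theorem assumes the linear independence constraint qualification (LICQ) and a second-order sufficient condition for the subproblem on every node subset and for all boundary data. The numbers $\underline\sigma,\overline\sigma$ bound the singular values of the optimal bases of all these subproblems. The factor $R_V$ is the largest total coupling across a cut, and it grows with the graph. The authors leave open how to relax the regularity assumption, and they note that (1) may be uninformative on scenario trees.

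Later results also rely on regularity and large overlap. Optimal control problems are treated in [4], [5] under curvature and controllability conditions. On general graphs, Ni et al. [6] need regularity only of the full problem, but they consider equality constraints and polynomially growing graphs. Emirov, Song, and Sun [7] assume strong convexity, locally full-rank equality constraints, and polynomial growth, and they replace inequalities by a fixed barrier. The sensitivity theory of [8], [9] covers inequalities under LICQ and the strong second-order condition. Subspace correction theory [10] allows small overlap, but it needs a feasible set that decomposes along the subdomains.

This paper assumes only convexity and the existence of a solution. Our main result, Theorem 2, shows that a regularized Schwarz algorithm converges linearly from every starting point for every $\omega\ge1$. Its asymptotic factor is less than one and is at most
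$$
36\,\frac{L}{\underline\sigma_0}\,\nu^{1/6}\exp\Big(-\frac{\omega-3}{3(1+\kappa_0)}\Big).
$$
Here $L$ bounds the norm of the Karush–Kuhn–Tucker (KKT) matrix. The constants $\underline\sigma_0$ and $\kappa_0$ involve only the *nonzero* singular values of the optimal bases of the *full* problem, and the algorithm does not need to know them. The number $\nu$ is the largest number of interfaces meeting at a node. It never exceeds the number of subdomains, and on trees one can arrange $\nu\le2$. An exponential bound valid from the first iteration is also proved. Theorem 3 gives variants with the optimal exponent. For the algorithm of [1], it replaces $R_V$ by $L\sqrt\nu$ and the decay length $\kappa^2$ by $\kappa$.

Several of our tools are classical. Proximal regularization is from Rockafellar [11], and the correction step with its relative error test is the hybrid proximal extragradient step of Solodov and Svaiter [12]. Robin interface conditions go back to Lions [13], and related boundary penalties appear in [4], [6]. Chebyshev estimates for banded inverses and pseudoinverses are in [14], [15]. The new steps are a decay estimate for degenerate QPs that is uniform in the regularization (Theorem 1) and the representation of each subproblem as an interface perturbation of the full problem (Lemma 5). Together they allow a regularization that is exponentially small in $\omega$.

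Section II describes the algorithm, Section III contains the analysis, and Section IV gives examples.

*Notation.* Norms are Euclidean or spectral. For a finite graph with node set $V$, $\Delta(X,Y)$ is the distance between node sets, $N(U)$ is the set of nodes outside $U$ that are adjacent to $U$, and $N[U]:=U\cup N(U)$. We write $z_U$ for the subvector on the nodes of $U$ and $\Pi_U$ for the projector that sets all other entries to zero. For a set $B$ of scalar indices, $z[B]$ is the corresponding subvector and $M_B$ is the principal submatrix of $M$. The normal cone to $C$ is $\mathcal N_C$.

*Setting.* We consider
$$
\min_x\ \tfrac12x^\top Qx-f^\top x\quad\text{s.t.}\quad A^{\rm eq}x=g^{\rm eq},\quad A^{\rm in}x\ge g^{\rm in}. \tag{2}
$$
Every variable and every constraint belongs to a node. The blocks of $Q=Q^\top$ and of $A:=(A^{\rm eq};A^{\rm in})$ vanish between distinct nonadjacent nodes. Let $z=(x,\lambda)\in\mathbb R^n$, $d=(f,g)$, $C:=\{z:\lambda^{\rm in}\ge0\}$, and
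$$
M:=\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\qquad F(z):=Mz-d+\mathcal N_C(z).
$$
The KKT conditions read $0\in F(z)$. The symmetric KKT matrix of [1] differs from $M$ only in the signs of some columns, which does not affect singular values. We fix a positive $L\ge\|M\|$. We write $Z:=F^{-1}(0)$ for the primal-dual solution set and $\operatorname{err}(z)$ for the distance from $z$ to $Z$.

## II. Overlapping Schwarz Algorithm

Let $\{V_k\}_{k=1}^K$ be a partition of $V$, and let $W_k\supseteq V_k$. The *overlap* is an integer $\omega\ge1$ such that $\Delta(V_k,V\setminus W_k)>\omega$ for all $k$. Let $\partial W_k$ be the set of nodes of $W_k$ that have a neighbor outside $W_k$. The *interface* is $S_k:=\partial W_k\cup N(W_k)$, and it satisfies $\Delta(V_k,S_k)\ge\omega$. We let $\nu\in[1,K]$ bound the number of interfaces that contain any one node.

Given boundary data $z$, a center $c$, and weights $\mu,\tau\ge0$, the $k$th subproblem asks for $y\in\mathbb R^n$ that equals $z$ outside $W:=W_k$ and satisfies
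$$
0\in\big(My-d+\mu(y-c)+\tau\Pi_{\partial W}(y-z)\big)_W+\mathcal N_{C_W}(y_W). \tag{3}
$$
We denote a solution by $\mathcal S_k(z,c;\mu,\tau)$. The case $\mu=\tau=0$ is the subproblem of [1].

Let $D=\operatorname{diag}(D^x,D^\lambda)$ be the restriction of $\mu I+\tau\Pi_{\partial W}$ to $W$, and collect the constant terms of (3) in $-(\tilde f,\tilde g)$. Then (3) is the KKT system of a QP on $W$:
$$
\min_{x,s}\ \tfrac12x^\top(Q_W+D^x)x+\tfrac12s^\top D^\lambda s-\tilde f^\top x\quad\text{s.t.}\quad A_Wx+D^\lambda s\ (=,\ge)\ \tilde g. \tag{4}
$$
If $Q\succeq0$ and $\mu>0$, then (3) is strongly monotone and has exactly one solution.

**Algorithm 1.** Choose $z^{(0)}\in\mathbb R^n$, $\mu=\mu^{\rm init}>0$, and $\beta\in(0,1]$. For $\ell=0,1,\dots$, with $z:=z^{(\ell)}$:

1. In parallel, compute $y^k:=\mathcal S_k(z,z;\mu,L)$.
2. Assemble $\tilde z_{V_k}:=y^k_{V_k}$ and $\xi_{V_k}:=\big(M(\tilde z-y^k)\big)_{V_k}$.
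3. Let $\delta:=\min\{1/2,\mu/L\}$. If $\|\xi\|>\delta\mu\|\tilde z-z\|$, double $\mu$ and return to step 1.
4. Set $z^{(\ell+1)}:=\tilde z-\xi/\mu$ and $\mu_\ell:=\mu$. Replace $\mu$ by $\beta\mu$.

The vector $\xi$ measures the disagreement between subdomains on the sets $N(V_k)$, which [1] uses as a stopping criterion. Since $V_k\cap\partial W_k=\emptyset$, the rows of (3) on $V_k$ give
$$
v:=\xi+\mu(z-\tilde z)\in F(\tilde z),\qquad z^{(\ell+1)}=z-v/\mu. \tag{5}
$$

## III. Main Results

### A. Preliminaries

The following is our only standing assumption.

**Assumption 1.** $Q\succeq0$, and (2) has an optimal solution.

Then $M+M^\top\succeq0$, the operator $F$ is maximal monotone, and $Z$ is nonempty, closed, and convex. For $\mu>0$, let $\mathcal P_\mu(c)$ be the unique $y$ with $0\in F(y)+\mu(y-c)$. By [11],
$$
\|\mathcal P_\mu(c)-z^*\|^2+\|\mathcal P_\mu(c)-c\|^2\le\|c-z^*\|^2\qquad(z^*\in Z). \tag{6}
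$$
We also use the fact that a convex QP is solvable if and only if it and its dual are feasible. This follows from weak duality and the Frank–Wolfe theorem [16], by which a quadratic that is bounded below on a nonempty polyhedron attains its minimum.

**Definition 1.** Let $B$ be an index set that contains all primal and equality indices. It is a *basis* of the pair $(y,v)$ if $y\in C$, $y[B^c]=0$, and $w:=My-d-v$ satisfies $w[B]=0$ and $w[B^c]\ge0$. For $R\in[0,\infty]$, $\mathbb B_R$ is the family of bases of pairs with $\|v\|\le R$.

A pair has a basis exactly when $v\in F(y)$. Unlike in [1], $M_B$ may be singular. The family $\mathbb B_0$ consists of the optimal bases of (2), while $\mathbb B_\infty$ does not depend on $d$.

Let $\underline\sigma_R$ and $\overline\sigma_R$ be the smallest and largest nonzero singular values of the matrices $M_B$, $B\in\mathbb B_R$. If there are none, set both equal to $L$. Define
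$$
\kappa_R:=\frac{\overline\sigma_R}{\underline\sigma_R},\qquad
\rho_R(\mu):=\frac{\overline\sigma_R+\mu-\sqrt{\underline\sigma_R^2+\mu^2}}{\overline\sigma_R+\mu+\sqrt{\underline\sigma_R^2+\mu^2}}.
$$
We have $(\overline\sigma_R+\mu)/\sqrt{\underline\sigma_R^2+\mu^2}\le1+\min\{\kappa_R,L/\mu\}$, and $(t-1)/(t+1)\le\exp(-2/t)$ for $t\ge1$. Hence
$$
\rho_R(\mu)\le\exp\Big(-\frac{2}{1+\min\{\kappa_R,L/\mu\}}\Big). \tag{7}
$$

**Lemma 1.** (a) There is $R_*>0$ with $\mathbb B_{R_*}=\mathbb B_0$.

(b) For every index set $B$, $\operatorname{ran}M_B=\operatorname{ran}M_B^\top=(\ker M_B)^\perp$. For $\mu\ge0$, $\|(M_B+\mu I)w\|^2\ge\|M_Bw\|^2+\mu^2\|w\|^2$.

*Proof.* (a) For fixed $B$, the vectors $v$ that occur in pairs with basis $B$ form a projection of a polyhedron, which is closed. If $B\notin\mathbb B_0$, this set excludes the origin. There are finitely many $B$.

(b) If $M_Bw=0$, then $w^\top(M_B+M_B^\top)w=0$. By semidefiniteness $(M_B+M_B^\top)w=0$, so $M_B^\top w=0$. Thus the two kernels coincide. The inequality follows from $w^\top M_Bw\ge0$. ∎

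The next lemma adapts the path argument of [1]. Inverses of submatrices are padded with zeros.

**Lemma 2.** Let $\mu\ge0$, and suppose that
$$
sp\in F(y_s)+\mu(y_s-c) \tag{8}
$$
holds for $s=0$ and $s=1$. Let $R\ge\|p\|+\mu\|y_0-c\|$. If $\mu=0$, suppose also that $M_B$ is nonsingular for all $B\in\mathbb B_R$. Then $y_1-y_0=\Psi p$, where $\Psi$ is a convex combination of the matrices $(M_B+\mu I)^{-1}$, $B\in\mathbb B_R$.

*Proof.* Inclusion (8) is solvable for all $s\in[0,1]$. For $\mu=0$ this holds because primal and dual feasibility pass to convex combinations.

Put $v_s:=sp-\mu(y_s-c)\in F(y_s)$. Then $sp=(v_s-v_0)+\mu(y_s-y_0)$, and the two terms have nonnegative inner product. Hence $\|v_s-v_0\|\le\|p\|$, and so $\|v_s\|\le R$. Every solution of (8) therefore has the form
$$
y_s[B]=(M_B+\mu I)^{-1}(d+\mu c+sp)[B],\qquad y_s[B^c]=0,\qquad B\in\mathbb B_R.
$$
For each $s$ the solution set is thus finite. It is also convex, so it is a single point.

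For fixed $B$ the formula is affine in $s$, so it satisfies the sign conditions of Definition 1 on a closed interval. Finitely many such intervals cover $[0,1]$. Summing the increments between consecutive endpoints proves the claim. ∎

Polyhedral operators satisfy a local error bound [17]. We need its constant in terms of the bases.

**Lemma 3.** Let $R\in(0,\infty]$ be such that $d[B]\in\operatorname{ran}M_B$ for all $B\in\mathbb B_R$. If $v\in F(y)$ and $\|v\|<R$, then $\operatorname{err}(y)\le\|v\|/\underline\sigma_R$.

*Proof.* Take $\mu>0$ with $\mu\operatorname{err}(y)+\|v\|\le R$. Put $c:=y+v/\mu$ and $\varphi(t):=\mathcal P_t(c)$ for $t\in(0,\mu]$. Then $\varphi(\mu)=y$ and $t(c-\varphi(t))\in F(\varphi(t))$. By (6), $\|c-\varphi(t)\|\le\operatorname{err}(c)$. Since $\mu\operatorname{err}(c)\le R$, the bases of these pairs lie in $\mathbb B_R$.

For fixed $B$, the solution of $(M_B+tI)\varphi[B]=(d+tc)[B]$ is rational in $t$ and has no positive poles. Hence $(0,\mu]$ is covered by finitely many relatively closed intervals, each with a common basis. On such an interval,
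$$
\varphi'[B]=(M_B+tI)^{-1}(c-\varphi)[B],\qquad t(c-\varphi)[B]=M_B\varphi[B]-d[B]\in\operatorname{ran}M_B.
$$
Lemma 1(b) gives $\|\varphi'\|\le\operatorname{err}(c)/\underline\sigma_R$. So $\varphi$ has a limit as $t\downarrow0$, and this limit lies in $Z$ because $F$ has a closed graph. It follows that
$$
\operatorname{err}(y)\le\mu\operatorname{err}(c)/\underline\sigma_R\le(\mu\operatorname{err}(y)+\|v\|)/\underline\sigma_R.
$$
Now let $\mu\downarrow0$. ∎

Let $\theta(t)$ be the least number $\theta\ge1/L$ such that $\operatorname{err}(y)\le\theta\|v\|$ whenever $v\in F(y)$ and $\operatorname{err}(y)\le t$. Every optimal basis satisfies $d[B]\in\operatorname{ran}M_B$, so Lemma 3 applies with $R=R_*$. Treating the cases $\|v\|<R_*$ and $\|v\|\ge R_*$ separately gives
$$
\theta(t)\le\max\{1/\underline\sigma_0,\ t/R_*\}<\infty. \tag{9}
$$
If the hypothesis of Lemma 3 holds with $R=\infty$, then $\theta(t)\le1/\underline\sigma_\infty$ for all $t$.

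### B. Exponential Decay of Sensitivity

The solution map of a degenerate QP can be multivalued and discontinuous, so we study the proximal map instead.

**Theorem 1 (Exponential Decay of Sensitivity).** Let $\mu>0$, $c,c'\in\mathbb R^n$, $R\ge\mu\|c'-c\|+\mu\|\mathcal P_\mu(c)-c\|$, and $\rho\in[\rho_R(\mu),1)$. There is a matrix $\Psi$ with $\mathcal P_\mu(c')-\mathcal P_\mu(c)=\Psi(c'-c)$ and
$$
\|\Pi_X\Psi\Pi_Y\|\le2\rho^{(\Delta(X,Y)-2)/2}\qquad\text{for all }X,Y\subseteq V.
$$

By (7), the decay length is at most $1+\kappa_R$ for every $\mu$. An estimate based on the condition number of $M_B+\mu I$ would give a length of order $L/\mu$ when $M_B$ is singular. The next lemma avoids this loss by treating the kernel exactly.

**Lemma 4.** Let the nonzero singular values of $M_B$ lie in $[a,b]$ with $a>0$, and let $m\ge0$ be an integer.

(a) If $M_B$ is nonsingular and $\Delta(X,Y)\ge2m$, then
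$$\|\Pi_XM_B^{-1}\Pi_Y\|\le\frac2a\Big(\frac{b-a}{b+a}\Big)^m.$$

(b) If $\mu>0$ and $\Delta(X,Y)>2m$, then with $a':=\sqrt{a^2+\mu^2}$ and $b':=b+\mu$,
$$\|\Pi_X(M_B+\mu I)^{-1}\Pi_Y\|\le\frac2\mu\Big(\frac{b'-a'}{b'+a'}\Big)^m.$$

*Proof.* Put $G:=M_B+\mu I$, with $\mu=0$ in case (a). A scaled Chebyshev polynomial gives $q$ of degree at most $m$ with $q(0)=1$ and $|q|\le2\big(\frac{b'-a'}{b'+a'}\big)^m$ on $[a'^2,b'^2]$.

Let $\Theta:=q(G^\top G)$. It couples only nodes at distance at most $2m$. The matrix $(I-\Theta)G^{-1}$ equals $\tilde q(G^\top G)G^\top$ with $\tilde q(t)=(1-q(t))/t$, so it couples only nodes at distance at most $2m-1$. In case (a) we obtain $\Pi_XG^{-1}\Pi_Y=\Pi_X\Theta G^{-1}\Pi_Y$, and the bound follows.

In case (b), the identity $G^{-1}=(I-M_BG^{-1})/\mu$ gives
$$
G^{-1}=(I-\Theta)G^{-1}+\frac1\mu\Theta-\frac1\mu\Theta M_BG^{-1}.
$$
The $(X,Y)$ blocks of the first two terms vanish. By Lemma 1(b), $M_BG^{-1}$ has norm at most one. It maps into $\operatorname{ran}M_B$, which is invariant under $G^\top G$, and on this subspace the spectrum of $G^\top G$ lies in $[a'^2,b'^2]$. This bounds the third term. ∎

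*Proof of Theorem 1.* Apply Lemma 2 with $p=\mu(c'-c)$. It shows that $\Psi$ can be taken as a convex combination of the matrices $\mu(M_B+\mu I)^{-1}$, $B\in\mathbb B_R$. These have norm at most one, which settles the case $\Delta(X,Y)=0$. Otherwise use Lemma 4(b) with $m=\lceil\Delta(X,Y)/2\rceil-1$. ∎

### C. Convergence Analysis

We first show that a subproblem with $\tau=L$ is the full problem with a controlled perturbation on the interface. This is why no assumption on the subproblems is needed. The lemma covers $J$ consecutive solves, and Algorithm 1 uses $J=1$.

**Lemma 5.** Fix $k$, $\mu\ge0$, and $z$, and put $\hat z^0=y^0:=z$. For $j=1,\dots,J$, suppose that
$$
0\in F(\hat z^j)+\mu(\hat z^j-\hat z^{j-1}),\qquad y^j=\mathcal S_k(z,y^{j-1};\mu,L).
$$
Let $u^j:=\Pi_{W_k}(y^j-\hat z^j)$. Then there are vectors $p^j$ supported on $S_k$ such that
$$
p^j\in F(\hat z^j+u^j)+\mu(\hat z^j+u^j-\hat z^{j-1}-u^{j-1}) \tag{10}
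$$
and
$$
\sum_{j=1}^J\|p^j\|^2\le2L^2\sum_{j=1}^J\|\Pi_{S_k}(z-\hat z^j)\|^2. \tag{11}
$$

*Proof.* Write $W=W_k$ and $r^j:=z-\hat z^j$. Define
$$
b^j:=L\Pi_{\partial W}r^j-\Pi_WM\Pi_{V\setminus W}r^j,\qquad w^j:=L\Pi_{\partial W}u^j,\qquad p^j:=b^j-w^j+\Pi_{V\setminus W}Mu^j.
$$
We have $y^j=\hat z^j+u^j+\Pi_{V\setminus W}r^j$ and $\Pi_{\partial W}(y^j-z)=\Pi_{\partial W}(u^j-r^j)$. Substituting these in (3) gives the rows of (10) on $W$. The other rows follow from the inclusion for $\hat z^j$, because $u^j$ and $u^{j-1}$ vanish there.

By sparsity, $b^j$ is supported on $\partial W$ and $\|b^j\|\le\sqrt2L\|\Pi_{S_k}r^j\|$. Also $\Pi_{V\setminus W}Mu^j=\Pi_{N(W)}M\Pi_{\partial W}u^j$, which has norm at most $\|w^j\|$.

Monotonicity of $F$ and $u^0=0$ give
$$
\frac1L\sum_j\langle b^j-w^j,w^j\rangle=\sum_j\langle p^j,u^j\rangle\ge\mu\sum_j\langle u^j-u^{j-1},u^j\rangle\ge\frac\mu2\|u^J\|^2\ge0.
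$$
Therefore
$$
\sum_j\|p^j\|^2\le\sum_j\big(\|b^j-w^j\|^2+\|w^j\|^2\big)\le\sum_j\|b^j\|^2,
$$
which proves (11). ∎

**Lemma 6.** Let $R\ge(2L+\mu)\operatorname{err}(z)$, $\rho\in[\rho_R(\mu),1)$, and $\varepsilon:=\sqrt\nu\,\rho^{(\omega-3)/2}$. If $\mu\ge6L\max\{\varepsilon,\varepsilon^{1/3}\}$, then step 3 of Algorithm 1 accepts $\mu$.

*Proof.* Put $\hat z:=\mathcal P_\mu(z)$, $r:=z-\hat z$, and $t:=\mu/L$. By (6), $\|r\|\le\operatorname{err}(z)$. By Lemma 5, $y^k$ agrees on $W_k$ with $\mathcal P_\mu(z+p^k/\mu)$, where $p^k$ is supported on $S_k$ and $\|p^k\|\le\sqrt2L\|\Pi_{S_k}r\|$.

We have $N[V_k]\subseteq W_k$ and $\Delta(N[V_k],S_k)\ge\omega-1$. Theorem 1 and the definition of $\nu$ yield
$$
\Big(\sum_k\|\Pi_{N[V_k]}(y^k-\hat z)\|^2\Big)^{1/2}\le\eta\|r\|,\qquad\eta:=3\varepsilon/t.
$$
In particular $\|\tilde z-\hat z\|\le\eta\|r\|$, so $\|\tilde z-z\|\ge(1-\eta)\|r\|$. Writing $\xi_{V_k}=(M(\tilde z-\hat z))_{V_k}-(M(y^k-\hat z))_{V_k}$ gives $\|\xi\|\le2L\eta\|r\|$.

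The hypothesis implies $t\ge6\max\{\varepsilon,\varepsilon^{1/2},\varepsilon^{1/3}\}$, and hence $\eta\le\min\{1/2,\ t/12,\ t^2/72\}$. It follows that $2\eta\le\frac12\min\{t/2,t^2\}\le\delta t(1-\eta)$. Thus $\|\xi\|\le\delta\mu\|\tilde z-z\|$. ∎

To state the main result, write $E_\ell:=\operatorname{err}(z^{(\ell)})$ and
$$
\varepsilon_R:=\sqrt\nu\exp\Big(-\frac{\omega-3}{1+\kappa_R}\Big),\qquad
\bar\mu_R:=6L\max\{\varepsilon_R,\varepsilon_R^{1/3}\},\qquad
\psi(a):=\frac{a}{\sqrt{1+a^2}}.
$$
For $a>0$, note that $\psi(a)<\min\{1,a\}$.

**Theorem 2 (Convergence of Overlapping Schwarz).** Let Assumption 1 hold. For every graph, every partition, every $\omega\ge1$, and every $z^{(0)}$, Algorithm 1 is well defined and $z^{(\ell)}$ converges to a point of $Z$. Moreover:

(a) With $\theta:=\theta(2E_0)$, for all $\ell\ge0$,
$$
E_{\ell+1}\le\psi(3\theta\mu_\ell)\,E_\ell,\qquad\mu_\ell\le\max\{\beta^\ell\mu^{\rm init},\,2\bar\mu_\infty\}.
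$$

(b) If $\beta=1$ and $\mu^{\rm init}=\bar\mu_\infty$, then step 3 never rejects and can be omitted. For all $\ell\ge0$, $E_{\ell+1}\le\alpha_\infty E_\ell$, where
$$
\alpha_\infty:=\psi(3\theta\bar\mu_\infty)\le18L\theta\,\nu^{1/6}\exp\Big(-\frac{\omega-3}{3(1+\kappa_\infty)}\Big).
$$

(c) If $\beta<1$, then $E_{\ell+1}\le\alpha_0E_\ell$ for all sufficiently large $\ell$, where
$$
\alpha_0:=\psi(6\bar\mu_0/\underline\sigma_0)\le36\frac{L}{\underline\sigma_0}\,\nu^{1/6}\exp\Big(-\frac{\omega-3}{3(1+\kappa_0)}\Big).
$$

*Proof.* By (7) and Lemma 6 with $R=\infty$, every trial value $\mu\ge\bar\mu_\infty$ is accepted. Hence each iteration terminates. Either its first trial is accepted or $\mu_\ell<2\bar\mu_\infty$. This gives the bound on $\mu_\ell$.

Consider an accepted step. Write $z^+:=z^{(\ell+1)}$, $\mu:=\mu_\ell$, and $h:=\|\tilde z-z\|$, so that $\|z^+-\tilde z\|\le\delta h$. For $z^*\in Z$, (5) and monotonicity give, as in [12],
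$$
\|z-z^*\|^2-\|z^+-z^*\|^2=h^2-\|z^+-\tilde z\|^2+\frac2\mu\langle v,\tilde z-z^*\rangle\ge\frac34h^2.
$$
Taking $z^*$ nearest to $z$ yields
$$
E_{\ell+1}^2+\tfrac34h^2\le E_\ell^2. \tag{12}
$$
In particular, $\operatorname{err}(\tilde z)\le E_{\ell+1}+h/2\le2E_\ell$.

Let $\theta_\ell:=\theta(2E_\ell)\le\theta$. Since $\|v\|\le\frac32\mu h$ and $\delta\le\mu/L\le\theta_\ell\mu$,
$$
E_{\ell+1}\le\operatorname{err}(\tilde z)+\delta h\le\theta_\ell\|v\|+\delta h\le\tfrac52\theta_\ell\mu h.
$$
Substituting this in (12), and using $\frac34\cdot\frac4{25}\ge\frac19$, we obtain
$$
E_{\ell+1}\le\psi(3\theta_\ell\mu_\ell)E_\ell. \tag{13}
$$
This proves (a). The $\mu_\ell$ are bounded, so $E_\ell\to0$ geometrically. The steps satisfy $\|z^+-z\|\le\frac32h\le2E_\ell$, so the iterates converge to a point of $Z$.

Part (b) follows from (a) and the first sentence of the proof. For its explicit bound, use $\psi(a)\le a$ if $\varepsilon_\infty\le1$, and $\psi<1\le L\theta$ otherwise.

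For (c), all trial values of $\mu$ are bounded and $E_\ell\to0$. So for large $\ell$ we have $(2L+\mu)E_\ell\le R_*$ for every trial, and $\theta_\ell\le1/\underline\sigma_0$ by (9). Lemma 6 with $R=R_*$ shows that every trial $\mu\ge\bar\mu_0$ is then accepted. Hence $\mu_\ell\le\max\{\beta\mu_{\ell-1},2\bar\mu_0\}$, and eventually $\mu_\ell\le2\bar\mu_0$. Now apply (13). The explicit bound follows as in (b). ∎

By (a), the first $\ell$ iterations contain at most $\ell\log_2(1/\beta)+\log_2\max\{1,2\bar\mu_\infty/\mu^{\rm init}\}$ rejections. For $\beta$ near one, the long-run cost is therefore close to one QP per subdomain per iteration. The version in (b) needs no global communication.

One can also obtain an exponential factor, with no dependence on $\nu$, by simulating $O(\omega)$ steps of a restarted first-order method [18] on each subdomain. The exponent guaranteed in that way is of order $\omega/(L\theta)$, and $\theta$ depends on $d$ and on the starting point. In Theorem 2(b), $\theta$ is only a prefactor, and the exponent depends on $Q$ and $A$ alone.

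For large overlap, the test and the correction can be dropped, and the exponent improves. Consider the iteration
$$
y^{k,0}:=z^{(\ell)},\qquad y^{k,j}:=\mathcal S_k(z^{(\ell)},y^{k,j-1};\mu,\tau)\quad(1\le j\le J),\qquad z^{(\ell+1)}_{V_k}:=y^{k,J}_{V_k}. \tag{14}
$$

**Theorem 3 (Sharper Rates).** Let Assumption 1 hold. Iteration (14) satisfies $E_{\ell+1}\le\alpha E_\ell$ in each of the following cases.

(a) $J=1$ and $\mu=\tau=0$. For all $k$ and all boundary data, the subproblem has a unique solution, and this solution has a basis whose singular values lie in $[\underline\sigma,\overline\sigma]\subset(0,\infty)$. Here
$$
\alpha=2\sqrt\nu\,\frac L{\underline\sigma}\Big(\frac{\overline\sigma-\underline\sigma}{\overline\sigma+\underline\sigma}\Big)^{\lfloor\omega/2\rfloor}.
$$

(b) $J=1$, $\mu=0$, and $\tau=L$. For some $R\ge2LE_\ell$, all $M_B$ with $B\in\mathbb B_R$ are nonsingular. Here the subproblems are solvable, any of their solutions may be used, and
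$$
\alpha=3\sqrt\nu\,\frac L{\underline\sigma_R}\,\rho_R(0)^{\lfloor\omega/2\rfloor}.
$$

(c) $J\ge1$, $\mu>0$, and $\tau=L$, with no further assumption. Here, with $\rho:=\rho_\infty(\mu)$,
$$
\alpha=(\theta(E_\ell)\mu)^J+3J\sqrt\nu\,\frac L\mu\Big(\frac{2(\omega+1)}\rho\Big)^J\rho^{\omega/2}.
$$

*Proof.* Write $z=z^{(\ell)}$, and let $z^\dagger\in Z$ be nearest to $z$.

(a) The point $z^\dagger$ solves every subproblem with boundary data $z^\dagger$. Move the boundary data along the segment from $z^\dagger$ to $z$. The last paragraph of the proof of Lemma 2, applied to the subproblem, gives
$$
\Pi_{W_k}(y^{k,1}-z^\dagger)=\Psi p^k,\qquad p^k:=-\Pi_{W_k}M\Pi_{V\setminus W_k}(z-z^\dagger),
$$
where $\Psi$ is a convex combination of inverses of the assumed basis matrices. The vector $p^k$ is supported on $S_k$, and $\|p^k\|\le L\|\Pi_{S_k}(z-z^\dagger)\|$. Apply Lemma 4(a) with $X=V_k$ and $Y=S_k$, and sum the squares over $k$.

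(b) We first check that (4) is solvable. With boundary data $z^\dagger$, it has the solution $x=x^\dagger_W$, $s=\lambda=\lambda_W^\dagger$. Changing the boundary data changes $(\tilde f,\tilde g)$ only on $\partial W$, that is, by a vector in $\operatorname{ran}D$. Primal feasibility is restored by adjusting $s$. Dual feasibility is restored by adjusting $x$, since $\operatorname{ran}D^x\subseteq\operatorname{ran}(Q_W+D^x)$. Hence (4) has a solution.

Now use Lemma 5 with $\hat z^1=z^\dagger$. It gives $p^k\in F\big(z^\dagger+\Pi_{W_k}(y^{k,1}-z^\dagger)\big)$, with $p^k$ supported on $S_k$ and $\|p^k\|\le\sqrt2L\|\Pi_{S_k}(z-z^\dagger)\|\le R$. Apply Lemmas 2 and 4(a), and sum the squares over $k$.

(c) Let $\hat z^0:=z$ and $\hat z^j:=\mathcal P_\mu(\hat z^{j-1})$. By (6), $\operatorname{err}(\hat z^j)\le E_\ell$ and $\|z-\hat z^j\|\le2E_\ell$. As in the classical proximal point analysis [19],
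$$
\operatorname{err}(\hat z^j)\le\theta(E_\ell)\mu\|\hat z^j-\hat z^{j-1}\|\le\theta(E_\ell)\mu\operatorname{err}(\hat z^{j-1}).
$$
Thus $\operatorname{err}(\hat z^J)\le(\theta(E_\ell)\mu)^JE_\ell$, and it remains to bound $\|z^{(\ell+1)}-\hat z^J\|$.

Fix $k$. By (10), $u^j=\Psi_j(u^{j-1}+p^j/\mu)$, with $\Psi_j$ as in Theorem 1. Define
$$
X_t:=\{i:\Delta(i,S_k)\ge t\},\qquad\|w\|_*:=\max_{t=0,\dots,\omega}\rho^{-t/2}\|\Pi_{X_t}w\|.
$$
For given $t$, split $w$ into its parts on $X_s\setminus X_{s+1}$ for $s<t$ and its part on $X_t$. Theorem 1 gives
$$
\|\Pi_{X_t}\Psi_jw\|\le\sum_{s=0}^t\frac2\rho\,\rho^{(t-s)/2}\rho^{s/2}\|w\|_*.
$$
Hence $\|\Psi_jw\|_*\le\Lambda\|w\|_*$ with $\Lambda:=2(\omega+1)/\rho$. Since $\|p^j\|_*=\|p^j\|$ and $V_k\subseteq X_\omega$,
$$
\|\Pi_{V_k}u^J\|\le\rho^{\omega/2}\Lambda^J\mu^{-1}\sum_j\|p^j\|.
$$
By (11) and the Cauchy–Schwarz inequality, the sum over $k$ of $(\sum_j\|p^j\|)^2$ is at most $8J^2\nu L^2E_\ell^2$. This gives the second term of $\alpha$. ∎

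Case (a) is the algorithm of [1]. Its hypothesis follows from the assumptions made there, by taking the basis formed by all primal variables and all active constraints. Our estimate is in the Euclidean norm, whereas (1) is in a block maximum norm.

Case (b) needs regularity only of the full problem. Its hypothesis holds with $R=R_*$ for small $E_\ell$ if LICQ and the strong second-order condition hold at the solution.

In case (c), suppose that $\kappa_\infty>1$ and choose $\mu=L\rho_\infty(0)^{\omega/(2J+2)}$. With the other constants fixed,
$$
\lim_{\omega\to\infty}\alpha^{1/\omega}=\Big(\frac{\kappa_\infty-1}{\kappa_\infty+1}\Big)^{\frac{J}{2(J+1)}}.
$$
As $J$ grows, the power tends to $1/2$. Proposition 3 shows that $1/2$ is the best possible value, even for regular problems.

### D. Monitoring Convergence

By (5), each iteration of Algorithm 1 produces a KKT residual $v^{(\ell)}$ at $\tilde z^{(\ell)}$. The standard residual estimate for hybrid proximal methods [20] shows that overlap helps even without any bound on conditioning.

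**Proposition 1.** Let $\omega\ge3+6\log(2\nu\omega)$ and $\mu^*:=6L\log(2\nu\omega)/(\omega-3)$. If $\mu^{\rm init}\le2\mu^*$, then for all $T\ge1$,
$$
\min_{\ell<T}\|v^{(\ell)}\|\le4\mu^*E_0/\sqrt T.
$$

*Proof.* We have $\mu^*\le L$. For $\mu\ge\mu^*$, (7) allows $\rho=\exp(-\mu^*/L)$ in Lemma 6 with $R=\infty$. Then $\varepsilon\le(2\omega)^{-3}$, so $6L\varepsilon^{1/3}\le3L/\omega\le\mu^*$ and $\mu$ is accepted. Thus $\mu_\ell\le2\mu^*$ for all $\ell$. Summing (12) shows that one of the first $T$ steps has $h\le2E_0/\sqrt{3T}$. Finally, $\|v\|\le\frac32\mu_\ell h$. ∎

## IV. Examples

The first example covers scenario trees, which are excluded in [6], [7]. It uses the standard covering that shows trees have asymptotic dimension at most one [21].

**Proposition 2.** For every $\omega$, a rooted tree with at most $b\ge2$ children per node has a decomposition with overlap $\omega$, $\nu\le2$, and $|W_k|\le b^{4\omega+4}$.

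*Proof.* Let $h:=2\omega+2$, and let band $a$ consist of the nodes with depth in $[ah,(a+1)h)$. Band $0$ is one subdomain. For $a\ge1$, group the nodes of band $a$ by their ancestor at depth $ah-\omega-1$. Let $W_k$ be the $\omega$-neighborhood of $V_k$.

The $(\omega+1)$-neighborhood of a group lies in the first $2h$ levels of the subtree of its ancestor (the root, for band $0$). This bounds $|W_k|$ and shows that interfaces from the same band are disjoint. Each depth is met by interfaces from at most two bands. ∎

The next example shows that the exponent cannot be improved in any bound that is uniform in the problem size.

**Proposition 3.** For each $\rho\in(0,1)$ and $\omega\ge1$, there are linear programs on paths, with $\nu\le4$ and a single basis whose singular values lie in $[1-\rho,1+\rho]$, for which the following holds. If Algorithm 1, or iteration (14) with $\tau=L$, satisfies $E_\ell\le\alpha^\ell E_0$ for all $\ell$ on all these programs, then $\alpha\ge\rho^{(\omega+2)/2}$.

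*Proof.* Minimize $0$ subject to $x_1=1$ and $x_j=\rho x_{j-1}$ for $2\le j\le m$. Place constraint $j$ at node $2j-1$ and $x_j$ at node $2j$. The matrix $A$ is the identity minus $\rho$ times a shift, which gives the singular value bounds. The solution is $x_j=\rho^{j-1}$, $\lambda=0$.

Use singletons $V_k$, balls $W_k$ of radius $\omega$, and $z^{(0)}=0$. A subproblem whose data vanish has only the zero solution. For $\mu=0$ this holds because monotonicity forces $y_{\partial W}=0$ and $M$ is nonsingular. So the support of the iterate advances by at most $\omega+2$ nodes per iteration.

With $i:=\lceil\ell(\omega+2)/2\rceil$, the iterate $z^{(\ell)}$ therefore has $x_j=0$ for $j>i$. Hence $E_\ell^2/E_0^2\ge(\rho^{2i}-\rho^{2m})/(1-\rho^{2m})$. Let $m\to\infty$ and then $\ell\to\infty$. ∎

In this example $\kappa_\infty\le(1+\rho)/(1-\rho)$. The exponent in Theorem 3(b) is therefore exact. For large $\kappa$, the exponent in Theorem 2(b) is within a factor of about three of optimal.

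The last example shows that the unmodified algorithm cannot converge for every overlap, even with fixed conditioning.

**Proposition 4.** Let $a\in(0,1]$, $\omega\ge1$, and let $m$ be a power of two with $m-1>81\exp(4a(\omega+1))$. There are a QP and a decomposition with overlap $\omega$ and $\nu\le m$ that satisfy the hypothesis of Theorem 3(a) with $\underline\sigma=a/2$ and $\overline\sigma=L=4$, and on which that iteration diverges.

*Proof.* Put $h:=\omega+1$. Arrange the nodes in $4h$ cyclic layers, numbered $0,\dots,4h-1$. Layer $h$ has $m$ nodes. Layers $h+1,\dots,3h-1$ form $m-1$ disjoint chains. Every other layer is a single node. Let $H$ consist of the $m-1$ zero-sum rows of a Sylvester–Hadamard matrix of order $m$. Join each layer to the next with the following weights:

- $\sqrt{2/m}$ from layer $h-1$ to each node of layer $h$;
- $H_{ki}\sqrt{2/m}$ from node $i$ of layer $h$ to the first node of chain $k$;
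- $1/\sqrt{m-1}$ from the last node of each chain to layer $3h$;
- $1$ along the chains and between consecutive single nodes.

Let $T_+$ be the matrix of these weights and $T:=T_+-T_+^\top$. Then $\|T\|\le2\sqrt2$. Let $A$ be the block of $T$ with rows in odd layers and columns in even layers. Consider
$$
\min\ \tfrac a2(\|x\|^2+\|s\|^2)\quad\text{s.t.}\quad Ax+as=0,
$$
with $x$ on the even layers, and $s$ and the constraints on the odd layers.

On any node subset, the constraint matrix has full row rank and singular values $\varsigma\in[a,3]$. The singular values of the KKT matrix are among $a$ and $\frac12(\sqrt{a^2+4\varsigma^2}\pm a)$, so they lie in $[a/2,4]$. Eliminating $s=\lambda$ reduces the KKT system and its subproblems to those of $(aI+T)y=0$, where $y=(x,\lambda)$.

Let $o$ be the node of layer $0$, and let $t_k$ be the node of chain $k$ in layer $2h$. Choose the subdomains as follows:

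- For $k<m$, $V_k=\{t_k\}$. The set $W_k$ consists of layers $1,\dots,h-1$, the nodes $i$ of layer $h$ with $H_{ki}=1$, and chain $k$.
- $V_m=\{o\}$, and $W_m$ consists of all layers except $h,\dots,2h$.
- $V_{m+1}$ contains the remaining nodes, and $W_{m+1}=V$.

This decomposition has overlap $\omega$ and $\nu\le m$. The iterates vanish on $V_{m+1}$ after every step.

Suppose that the current iterate vanishes on $V_{m+1}$ and has equal values at all $t_k$. In the first $m$ subproblems, replace each group of parallel nodes by its sum divided by the square root of its size. By symmetry, each subproblem becomes
$$
aY_j+Y_{j+1}-Y_{j-1}=0\quad(0<j<3h),\qquad Y_{3h}=0,
$$
and the retained value is $Y_{2h}$. The input $Y_0$ is $y_o$ for $k<m$, and it is $\sqrt{m-1}\,y_{t_1}$ for $k=m$.

Let $q\in(0,1)$ solve $1/q-q=a$, and put $\zeta:=(-q^2)^h$. Solving the recurrence gives $Y_{2h}=\gamma Y_0$, where
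$$
\gamma=\frac{q^{2h}}{1+\zeta+\zeta^2}\ge\frac{\exp(-ah)}3.
$$
Starting from a vector supported at $o$, two iterations therefore multiply the iterate by $\gamma^2\sqrt{m-1}>1$. The solution is zero, so the iteration diverges. ∎

Here $\kappa=8/a$, and divergence occurs whenever $\omega+1<\frac\kappa{32}\log\frac{m-1}{81}$. Theorem 3(a) gives convergence once $\omega>1+\kappa\log(2\sqrt\nu L/\underline\sigma)$. So for $L=\overline\sigma$ and large $\nu\ge\kappa$, the worst-case overlap needed by the algorithm of [1] has order exactly $\kappa\log\nu$. Algorithm 1 converges on the same instances with any $\omega\ge1$.

## V. Conclusions

A regularized overlapping Schwarz algorithm solves every solvable convex QP at a linear rate, for every positive overlap, and the rate improves exponentially with the overlap. No constraint qualification, second-order condition, or graph growth condition is required. The constants $\kappa_R$ and $\theta$ can still be large, and the rates are uniform over a family of problems only when these constants and $\nu$ are bounded. Our results are theoretical, and the algorithm has not been tested numerically. We do not know whether the optimal exponent can be attained on degenerate problems with a single QP solve per subdomain per iteration.

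## References

[1] S. Shin, M. Anitescu, and V. M. Zavala, "Overlapping Schwarz decomposition for constrained quadratic programs," arXiv:2003.07502, 2020.

[2] X.-C. Cai and M. Sarkis, "A restricted additive Schwarz preconditioner for general sparse linear systems," *SIAM J. Sci. Comput.*, vol. 21, 1999.

[3] S. Shin, V. M. Zavala, and M. Anitescu, "Decentralized schemes with overlap for solving graph-structured optimization problems," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[4] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] H. Zhao, M. Anitescu, and S. Na, "Overlapping Schwarz scheme for linear-quadratic programs in continuous time," arXiv:2510.04478, 2025.

[6] R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, "Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian," arXiv:2402.17170, 2024.

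[7] N. Emirov, G. Song, and Q. Sun, "Exponential convergence of a distributed divide-and-conquer algorithm for constrained convex optimization on networks," arXiv:2510.01511, 2025.

[8] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[9] S. Shin, *Graph-Structured Nonlinear Programming: Properties and Algorithms*, Ph.D. dissertation, University of Wisconsin–Madison, 2021.

[10] J. Park, "Additive Schwarz methods for convex optimization as gradient methods," *SIAM J. Numer. Anal.*, vol. 58, 2020.

[11] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, 1976.

[12] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, 1999.

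[13] P.-L. Lions, "On the Schwarz alternating method III: A variant for nonoverlapping subdomains," in *Third Int. Symp. on Domain Decomposition Methods for Partial Differential Equations*, SIAM, 1990.

[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[15] S. Shin, W. G. Y. Tan, and M. Anitescu, "Improved approximation bounds for Moore–Penrose inverses of banded matrices with applications to continuous-time linear quadratic control," arXiv:2411.04400, 2024.

[16] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[17] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

[18] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

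[19] F. J. Luque, "Asymptotic convergence analysis of the proximal point algorithm," *SIAM J. Control Optim.*, vol. 22, 1984.

[20] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM J. Optim.*, vol. 20, 2010.

[21] G. Bell and A. Dranishnikov, "Asymptotic dimension," *Topology Appl.*, vol. 155, 2008.
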